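\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\mb}{\bar m}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Non-adaptive Learning of Random Hypergraphs\\ in Optimal Decoding Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the task of recovering an Erd\H{o}s--R\'enyi $k$-uniform hypergraph, with $n$ vertices and $\mb=\Theta(n^{k\theta})$ expected hyperedges, from one batch of hyperedge-detection queries. Austhof, Reyzin and Tani solved it with $O(\mb\log^3 n)$ queries and decoding time when $\theta<1/(k-1)$. For $k\ge3$, the fastest known decoder that uses $O(\mb\log n)$ queries at all sparsity levels, due to Pham and Ta, takes time about $\mb^{2-1/k}$. We show that $O(\mb\log n)$ queries and $O(\mb\log n)$ decoding time suffice for every fixed $k\ge2$ and every $\theta\in(0,1)$, with success probability tending to one. Both orders are optimal, and for $\theta\ge2/3$ so is the leading constant in the number of queries. If the decoder may use a table computed in polynomial time before any query is answered, we obtain the optimal constant and $O(\mb\log n)$ decoding time simultaneously for every $\theta$.
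\end{abstract}

\section{INTRODUCTION}

A hyperedge-detection query names a set of vertices and reveals whether some hyperedge of a hidden hypergraph lies inside it. Such queries model pooled experiments in which a reaction needs several ingredients at once \cite{AC06}. We work in the \emph{non-adaptive} setting, where all queries are fixed before any answer is seen.

In the worst case, even graphs require far more non-adaptive queries than they have edges \cite{AB19}. Random instances are easier: $O(\mb\log n)$ queries suffice for Erd\H{o}s--R\'enyi graphs \cite{LFS19} and hypergraphs \cite{ART25} with $\mb$ expected hyperedges. For hypergraphs of arity $k\ge3$, however, the known algorithms either decode slowly or make extra queries and require extra sparsity. In this paper we remove this trade-off.

\subsection{Background and Related Work}

\paragraph{Group Testing.} Our problem is group testing on the $k$-subsets of the vertex set, where a pool must consist of all $k$-subsets of some set of vertices. Without this constraint, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{CGHL} found the optimal number of non-adaptive tests, including the constant. They attained it with a spatially coupled design and a decoder that examines every item. Decoding in time proportional to the number of tests is possible by the binary splitting method of Price and Scarlett \cite{PS20} and Cheraghchi and Nakos \cite{CN20}. Wang, Gabrys and Guruswami \cite{WGG24} tuned that method to obtain explicit constants.

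\paragraph{Learning Random Graphs and Hypergraphs.} Li, Fresacher and Scarlett \cite{LFS19} introduced the problem for graphs. Austhof, Reyzin and Tani \cite{ART25} extended it to $k$-uniform hypergraphs with $\mb=\Theta(n^{k\theta})$. For fixed $k$, their main theorem gives $O(\mb\log^3n)$ queries and decoding time, with success probability $\Omega(1)$, assuming $\mb=o(n^{k/(k-1)})$. They ask whether the sparsity assumption can be relaxed and the decoding time reduced. They also analyze the \texttt{COMP} and \texttt{DD} decoders, which use $O(\mb\log n)$ queries but enumerate all $k$-sets.

Ta and Scarlett \cite{TS25} brought binary splitting to random graphs. Ta \cite{Ta26} then reached $O(\mb\log n)$ queries and decoding time for graphs by means of random affine maps. That result has a large leading constant, but it covers a wider range of densities than we consider. For general $k$, Pham and Ta \cite{PT26} use $O(\mb\log n)$ queries for all $\theta$. Their decoding time is $O(\mb^{2-1/k}\log^2\mb\log n)$, or $O(\mb^{2-1/k}\log n)$ when $\theta>1-1/k$, and they leave faster decoding open.

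\subsection{Our Results}

Fix $k\ge2$, $\theta\in(0,1)$ and $\varepsilon>0$, and define
\[
 t^*=\max\left\{\frac{\theta}{\ln^22},\ \frac{1-\theta}{\ln2}\right\}k\,\mb\ln n .
\]
In Section~\ref{sec:typical} we describe the typical instances and record two lower bounds. At least $(1-o(1))t^*$ queries are necessary, as a consequence of \cite{CGHL}, and every decoder needs time $\Omega(\mb\log n)$. In Section~\ref{sec:split} we answer both questions of \cite{ART25}.

\begin{theorem}\label{thm:split}
Algorithm~\ref{alg:split} makes at most
\[
 (1+\varepsilon)\,\frac{\max\{\theta,\,1-\theta/2\}}{\ln^22}\,k\,\mb\ln n
\]
non-adaptive queries, has decoding time $O(\mb\log n)$, and recovers an Erd\H{o}s--R\'enyi hypergraph with probability $1-o(1)$. Its decoder needs no preprocessing. For $\theta\ge2/3$, the query bound equals $(1+\varepsilon)t^*$.
\end{theorem}

Since $1/\ln^22<e$, this constant is also smaller, at every $\theta$, than those given in \cite{ART25} for \texttt{COMP} and \texttt{DD}. In Section~\ref{sec:couple} we close the remaining gap in the constant at the cost of preprocessing.

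\begin{theorem}\label{thm:couple}
For every $\theta\in(0,1)$, Algorithm~\ref{alg:couple} makes at most $(1+\varepsilon)t^*$ non-adaptive queries, has decoding time $O(\mb\log n)$, and recovers an Erd\H{o}s--R\'enyi hypergraph with probability $1-o(1)$. Its decoder uses a table that is computed in time $n^{O(1)}$ from the design alone, before any answer is known.
\end{theorem}

Hidden constants, including the exponent of the preprocessing time, depend on $k$, $\theta$ and $\varepsilon$. That exponent is large. Also, our decoding time is not polynomial in $k$, unlike the bound displayed in \cite{ART25}.

\section{PRELIMINARIES}

\paragraph{Erd\H{o}s--R\'enyi Hypergraphs.} Let $V=\{0,\dots,n-1\}$. The hidden hypergraph $G=(V,E)$ contains each $k$-subset of $V$ independently with a known probability $q=\Theta(n^{-k(1-\theta)})$. The other $k$-sets are \emph{non-edges}. We write
\[
 m=|E|,\qquad \mb=q\binom nk,\qquad \rho=\mb^{-1/k}=\Theta(n^{-\theta}).
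\]
The symbol $\log$ denotes the binary logarithm, and ``w.h.p.'' means with probability $1-o(1)$. We always take $n$ sufficiently large.

\paragraph{Problem Setup.} A query, or \emph{test}, is a set $S\subseteq V$. It is \emph{positive} if it contains a hyperedge. It is \emph{unexplained by} a family $F$ of $k$-sets if it is positive and contains no member of $F$. Our tests come in independent random groups called \emph{layers}, all submitted in one batch. Success probabilities are over both $G$ and the layers.

The decoder is a word RAM with $O(\log n)$-bit words. It has random access to the choices that define the layers, and reading one answer costs one step. It suffices to prove time bounds w.h.p., because we can stop the decoder when it exceeds its bound. We compute in prime fields of size $O(1/\rho)$, whose inverses the decoder can tabulate within its time bound.

\paragraph{Blocks and Cells.} Let $\ell^*=\lceil\log n\rceil$. For $0\le\ell\le\ell^*$, the \emph{level-$\ell$ blocks} are the nonempty residue classes of $V$ modulo $2^\ell$. Each has at most $2n/2^\ell$ vertices, and those of level $\ell^*$ are singletons. For $y\subseteq V$, let $\beta_\ell(y)$ be the number of level-$\ell$ blocks that meet $y$, and let $[y]_\ell$ be their union.

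A level-$\ell$ \emph{cell} is a multiset of $k$ level-$\ell$ blocks, and its \emph{support} is their union. A $k$-set \emph{belongs to} the cell formed by the blocks of its vertices. A cell is \emph{occupied} if its support contains a hyperedge. Splitting the blocks of a cell gives at most $2^k$ \emph{children} at the next level, and different cells have no child in common.

We use a constant $0<\gamma<\min\{\theta/k,1-\theta\}$ and a constant power of two $L$, both chosen later. Put
\[
 \ell_1=\lceil(\theta+\gamma)\log n\rceil,\qquad\kappa=\lceil2/\gamma\rceil,
\]
so that $\rho2^{\ell_1}=\Theta(n^\gamma)$. The residue classes modulo $L$ are called \emph{classes}. The \emph{type} of a $k$-set is the multiset of the classes of its vertices.

\paragraph{Probabilistic Tools.} Let $S$ be a random subset of a finite set whose elements are included independently. Given subsets $y_1,y_2,\dots$, let $B_i$ be the event $y_i\subseteq S$. The inequalities of Harris and Janson \cite{AS} give
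\begin{equation}\label{eq:HJ}
 \prod_i(1-\Pr[B_i])\le\Pr[\text{no $B_i$ occurs}]\le
 \exp\Big(-\sum_i\Pr[B_i]+\sum_{i\ne j:\,y_i\cap y_j\ne\emptyset}\Pr[B_i\cap B_j]\Big).
\end{equation}
Both algorithms use a threshold $h=\lceil\eta\log n\rceil$. Suppose that $b\le4k\log n$ independent events each have probability at most $p$, where $p\ge1/4$. For any fixed $\delta>0$ and every sufficiently small constant $\eta>0$,
\begin{equation}\label{eq:slack}
 \Pr[\text{all but at most $3h$ of the events occur}]\le p^b\sum_{i\le3h}\binom bi4^i\le p^b\,\mb^{\delta/4},
\end{equation}
because the sum is $n^{O(\eta\log(1/\eta))}$.

\section{TYPICAL INSTANCES}\label{sec:typical}

We first isolate the properties of $G$ that our algorithms use. Below, $C$ is a sufficiently large constant depending only on $k$.

\begin{definition}[Typical Hypergraph]
The hypergraph $G$ is \emph{typical} if the following hold.
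\begin{enumerate}
\item[(T1)] The number of hyperedges of each type, and hence $m$, is within a factor $1\pm1/\log n$ of its expectation.
\item[(T2)] Whenever $\rho2^\ell\ge1$ and $U$ is a possibly empty union of at most $k$ level-$\ell$ blocks,
\[
 \sum_{f\in E:\ 0<\beta_\ell(f\setminus U)<k}\rho^{\beta_\ell(f\setminus U)}\le\frac{C}{\rho2^\ell}+\sqrt\rho .
\]
\item[(T3)] The number $A_\ell$ of occupied level-$\ell$ cells satisfies $A_\ell\le C\mb$ for $\ell\le\ell_1$, and $\sum_{\ell\le\ell^*}A_\ell\le C\mb\log n$.
\item[(T4)] Every union of at most $k$ level-$\ell_1$ blocks contains at most $\kappa$ hyperedges.
\item[(T5)] We have $\sum\rho^{\beta_{\ell_1}(f\cup f')}\le1/\log n$, where the sum is over ordered pairs of distinct hyperedges with $\beta_{\ell_1}(f\cup f')<2k$.
\item[(T6)] For each $\ell$, at most $\mb^22^{-k\ell}\log^2n$ hyperedges $f$ have another hyperedge inside $[f]_\ell$.
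\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:typical}
W.h.p.\ $G$ is typical.
\end{lemma}

Call a random test \emph{fine} if it has the following distribution. A subset of $V$ is partitioned, possibly at random, into parts that each lie within a level-$\ell_1$ block. Each part is then included independently with probability $O(\rho)$.

\begin{lemma}\label{lem:load}
Fix a typical $G$ and take $O(\log n)$ independent layers, each made of $O(\mb)$ fine tests. Let $X_S$ be the number of hyperedges in the test $S$. Then w.h.p.\ $\sum_SX_S=O(\mb\log n)$ and $\sum_SX_S^2\le\mb\log^2n$.
\end{lemma}

The next statement provides our benchmarks. Its first part transfers the converse of \cite{CGHL}, and its second part is the usual counting bound.

\begin{theorem}\label{thm:lower}
A non-adaptive algorithm succeeds with probability $o(1)$ if it makes at most $(1-\varepsilon)t^*$ queries. Whatever its queries and preprocessing, it also succeeds with probability $o(1)$ if its decoder reads at most $(1-\varepsilon)\mb\log(1/q)$ answers.
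\end{theorem}

These three statements are proved in Appendix~\ref{app}. In the lemmas of the next two sections, $G$ is a fixed typical hypergraph, probabilities are over the layers, and all estimates are uniform in $G$.

\section{THE \texttt{HYPERGRAPH-SPLIT} ALGORITHM}\label{sec:split}

In this section we prove Theorem~\ref{thm:split}. Let $\delta=\min\{\varepsilon/2,1/100\}$, $L=1$ and $\gamma\le\delta\theta/2$, and choose $\eta$ so that \eqref{eq:slack} holds. Put
\[
 r=\lceil\sqrt{\log n}\rceil,\qquad
 r'=\left\lceil\max\{\tfrac12\log\mb,\ \log(q\mb)\}+\delta\log\mb\right\rceil .
\]
Each layer $j$ assigns to each $k$-set $x$ a test $S_j(x)\supseteq x$, called \emph{the test of $x$}. The layers and the subroutine \texttt{REFINE} are defined below.

\begin{algorithm}[ht]
\caption{\texttt{HYPERGRAPH-SPLIT}}\label{alg:split}
\begin{algorithmic}[1]
\Statex \textbf{Queries:} The set $\cL_0$ of layers of \texttt{REFINE}$(\ell^*)$, and sets $\cL_1,\cL_2,\cL_3$ of $r$, $r$ and $r'$ further layers of level $\ell^*$. The layers of $\cL_0$ with level greater than $\ell_1$ are called \emph{deep}.
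\State Run \texttt{REFINE}$(\ell^*)$ and keep the cells made of $k$ distinct vertices. For each layer of $\cL_1$ in turn, discard those whose test is negative. Call the remaining family $\cC$.
\State Let $E_1$ consist of the $x\in\cC$ whose test, in some layer of $\cL_2$, is unexplained by $\cC\setminus\{x\}$.
\State Obtain $E_2$ by adding to $E_1$ each $x\in\cC$ whose test is unexplained by $E_1$ in at least $h$ layers of $\cL_3$.
\State Obtain $E_3$ by adding to $E_2$ each $x\in\cC$ whose test is positive in all layers of $\cL_3$ and unexplained by $E_2$ in at least $h$ deep layers.
\State \textbf{Return} $(V,E_3)$.
\end{algorithmic}
\end{algorithm}

The analysis has three parts.
\begin{enumerate}
\item We construct layers in which the test of a cell is found in constant time and, for an unoccupied cell, is negative about half of the time (Section~\ref{ssec:layers}). They generalize the affine design of \cite{Ta26} to all $k$, and our covariance bound follows the separation argument used there.
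\item We run binary splitting \cite{PS20,CN20,WGG24} on these layers to obtain a short list containing $E$ (Section~\ref{ssec:refine}). As in \cite{PT26,Ta26}, the list is controlled by its second moment.
\item We decide which members of the list are hyperedges (Section~\ref{ssec:certify}). Step 2 is the \texttt{DD} rule of \cite{ABJ14}. Step 4 uses the splitting layers a second time, now as evidence in favor of hyperedges, and this reuse yields the sharp constant.
\end{enumerate}

\subsection{Hyperplane Layers}\label{ssec:layers}

Let $Q$ be the least prime with $Q^k\ge\mb/\ln2$. Then $1/Q\le\rho$, and $Q^k=(1+o(1))\mb/\ln2$ by the prime number theorem. A \emph{layer of level $\ell$} gives each level-$\ell$ block an independent uniform vector in $\F_Q^{k+1}$. For each hyperplane through the origin, it tests the union of the blocks whose vectors lie in that hyperplane. A layer thus has
\[
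 \frac{Q^{k+1}-1}{Q-1}=(1+o(1))\frac{\mb}{\ln2}
\]
tests. They are fine if $\ell\ge\ell_1$.

The at most $k$ vectors of a level-$\ell$ cell $X$ lie in some hyperplane. Choose one by Gaussian elimination, as a function of those vectors alone, and let $S(X)$ be its test. This test contains the support of $X$, and it contains every other block independently with probability $1/Q$. The test of a $k$-set is the test of its cell. We index hyperplanes by normal vectors whose first nonzero entry is $1$. Then $S(X)$ is found in time $O(1)$, and all tests containing a given $k$-set can be listed in time $O(1)$ each.

\begin{lemma}\label{lem:layer}
Consider a layer of level $\ell$ with $\rho2^\ell\ge1$. For a cell $X$ and $F\subseteq E$, let $B(X,F)$ be the event that $S(X)$ contains a member of $F$.
\begin{enumerate}
\item[(a)] If no member of $F$ lies inside the support of $X$, then
\[
 \Pr[B(X,F)]\le1-(1-Q^{-k})^{|F|}+\frac C{\rho2^\ell}+\sqrt\rho .
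\]
For $\ell\ge\ell_1$ this is at most $1/2+o(1)$, and it is $o(1)$ if also $|F|=o(\mb)$.
\item[(b)] If $X$ and $X'$ have different supports, then
\[
 \Pr[B(X,F)\cap B(X',F')]\le\Pr[B(X,F)]\Pr[B(X',F')]+2k/Q .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U$ and $U'$ be the supports of $X$ and $X'$. A hyperedge $f$ lies in $S(X)$ with probability $Q^{-\beta_\ell(f\setminus U)}$. For (a), apply the lower bound in \eqref{eq:HJ} to the members with $\beta_\ell(f\setminus U)=k$, and apply a union bound and (T2) to the rest. By (T1), $(1-Q^{-k})^m=1/2+o(1)$.

For (b), expose the vectors of the blocks in $U\cup U'$. With probability at least $1-2k/Q$,
\[
 S(X)\cap(U\cup U')=U\qquad\text{and}\qquad S(X')\cap(U\cup U')=U'.
\]
Condition on any such outcome. The two hyperplanes differ because $U\ne U'$. A uniform vector therefore lies in them independently, each with probability $1/Q$. So the two tests are conditionally independent, and each is stochastically dominated by its unconditional distribution. Both events are increasing, which proves (b).
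\end{proof}

\subsection{Refining the List of Cells}\label{ssec:refine}

Let $\pi=2^{-1/(1+\delta/2)}>1/2$ and $\alpha=(1+\delta)k$, so that $\zeta:=2^k\pi^\alpha<1$. Let $\ell_0$ be the least level with $\rho2^{\ell_0}\ge2C/(\pi-1/2)$. Then $2^{k\ell_0}=\Theta(\mb)$. By Lemma~\ref{lem:layer}(a), at any level $\ell\ge\ell_0$ the test of an unoccupied cell is positive with probability at most $\pi$.

The procedure \texttt{REFINE}$(\ell')$ uses $\lceil\alpha\ell\rceil-\lceil\alpha(\ell-1)\rceil$ layers of each level $\ell_0<\ell\le\ell'$. Each level has between $k$ and $2k$ layers, and any $b$ consecutive levels have at least $\alpha b-1$. The procedure starts from the list of all level-$\ell_0$ cells. At each further level it replaces every cell by its children. It then goes through the layers of that level and discards the cells whose test is negative.

\begin{lemma}\label{lem:refine}
W.h.p.\ both of the following hold.
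\begin{enumerate}
\item[(a)] \texttt{REFINE}$(\ell_1)$ takes time $O(\mb\log n)$ and returns $O(\mb)$ cells, including the cell of every hyperedge.
\item[(b)] Step 1 of Algorithm~\ref{alg:split} takes time $O(\mb\log n)$, and it returns $\cC\supseteq E$ with $|\cC\setminus E|\le\mb/\log n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The cell of a hyperedge is never discarded. Suppose that a layer of level $\ell$ receives a list of $Z\le\mb\log^2n$ cells, and condition on the earlier layers. At most $2^k$ cells share a support. By Lemma~\ref{lem:layer}, the number of unoccupied cells that survive has mean at most $\pi Z$ and variance at most $2^kZ+2kZ^2/Q$. By Chebyshev's inequality, with probability $1-O(Q^{-1}\log^4n)$ the new list has size
\begin{equation}\label{eq:step}
 Z'\le\pi Z+A_\ell+\mb .
\end{equation}
So w.h.p.\ \eqref{eq:step} holds for every layer of $\cL_0\cup\cL_1$ that receives at most $\mb\log^2n$ cells.

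Unroll \eqref{eq:step} through $\cL_0$ for as long as it applies. A term added at level $i$ is multiplied by at most $2^{k(\ell-i)}\pi^{\alpha(\ell-i-1)-1}=O(\zeta^{\ell-i})$ before it reaches a list of level $\ell$. Every such list therefore has size
\[
 O\Big(\sum_{i=\ell_0}^{\ell}\zeta^{\ell-i}(A_i+\mb)\Big).
\]
By (T3) this is $O(\mb\log n)$, so by induction \eqref{eq:step} applies throughout. Again by (T3), the bound is $O(\mb)$ for $\ell\le\ell_1$, and its sum over all levels is $O(\mb\log n)$. Each list is processed in time proportional to its size, so (a) follows.

In $\cL_1$ we have $A_{\ell^*}=m$. By \eqref{eq:step}, the sizes of those $r$ lists sum to $O(\mb\log n+r\mb)$. Given $\cL_0$, the expected number of non-edges left after $\cL_1$ is $O(\pi^r\mb\log n)=o(\mb/\log n)$. Markov's inequality completes (b).
\end{proof}

\subsection{Certifying the Hyperedges}\label{ssec:certify}

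A hyperedge is \emph{private} in a layer if its test contains no other hyperedge. Let $N$ be the set of hyperedges that are private in fewer than $h$ layers of $\cL_3$. Note that $N$ depends only on $\cL_3$, while $\cC$ depends only on $\cL_0\cup\cL_1$.

\begin{lemma}\label{lem:E2}
W.h.p.\ $E\setminus N\subseteq E_2\subseteq E$.
\end{lemma}
\begin{proof}
Condition on a family $\cC$ as in Lemma~\ref{lem:refine}(b). Then $E_1\subseteq E$, because $E\subseteq\cC$. A hyperedge outside $E_1$ is either never private in $\cL_2$, or has a test in $\cL_2$ that contains a member of $\cC\setminus E$. By Lemma~\ref{lem:layer}(a), the expected number of the first kind is at most $m(1/2+o(1))^r=o(\mb)$. For a non-edge $x$ and a layer $j\in\cL_2$, conditions (T1) and (T2) give
\[
 \sum_{f\in E}\Pr[x\subseteq S_j(f)]=\sum_{f\in E}Q^{-|x\setminus f|}=\sum_{f\in E}Q^{-|f\setminus x|}=O(1).
\]
The expected number of the second kind is thus $O(r\mb/\log n)=o(\mb)$. Hence w.h.p.\ $|E\setminus E_1|=o(\mb)$.

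Condition on such an $E_1$. A non-edge enters $E_2$ only if $h$ of its tests in $\cL_3$ contain members of $E\setminus E_1$. By Lemma~\ref{lem:layer}(a), this has probability at most $2^{r'}o(1)^h=n^{-\omega(1)}$. So w.h.p.\ $E_2\subseteq E$. Finally, if $f\in E\setminus E_1$ is private in a layer, then its test is unexplained by $E_1$. This gives $E\setminus N\subseteq E_2$.
\end{proof}

\begin{lemma}\label{lem:sound}
W.h.p.\ $E_3\subseteq E$.
\end{lemma}
\begin{proof}
Call $(x,f)$ a \emph{near pair} if $x\in\cC\setminus E$, $f\in E$ and $f\subseteq[x]_{\ell_1}$. Condition on $\cC$ as before. By (T4) there are at most $\kappa\mb$ near pairs. Fix one. By Lemma~\ref{lem:layer}, in each layer of $\cL_3$ the probability that the test of $x$ is positive and $f$ is not private is at most $1/4+o(1)$. By \eqref{eq:slack}, the probability that some near pair has $f\in N$ and all tests of $x$ in $\cL_3$ positive is at most
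\[
 \kappa\mb\,(1/4+o(1))^{r'}\mb^{\delta/4}\le\mb^{-2\delta+\delta/4+o(1)}=o(1),
\]
since $r'\ge(1/2+\delta)\log\mb$.

Next, \eqref{eq:slack} gives $\Ex|N|=o(\mb)$. Condition instead on $\cL_3$, with $|N|=o(\mb)$. For any $k$-set $x$ and any deep layer, Lemma~\ref{lem:layer}(a) shows that with probability $o(1)$ the test of $x$ contains a member of $N$ that is not inside $[x]_{\ell_1}$. The probability that some $x$ has $h$ such layers is at most $n^k2^{O(\log n)}o(1)^h=o(1)$.

Suppose that Step 4 adds a non-edge $x$ and the conclusion of Lemma~\ref{lem:E2} holds. Then all tests of $x$ in $\cL_3$ are positive, and $h$ of its deep tests contain members of $N$. So one of the two unlikely events above occurs.
\end{proof}

\begin{lemma}\label{lem:complete}
W.h.p.\ $E\subseteq E_3$.
\end{lemma}
\begin{proof}
We show that w.h.p.\ every hyperedge is private in at least $2h$ layers that are deep or lie in $\cL_3$. Each member of $N$ is then private in at least $h$ deep layers, and the claim follows from Lemmas~\ref{lem:refine} and~\ref{lem:E2}.

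Let $\ell(f)$ be the largest $\ell\ge\ell_1$ such that $[f]_\ell$ contains another hyperedge, or $\ell_1$ if there is none. Then $\ell(f)<\ell^*$. At most $\mb^22^{-k\ell}n^{k\gamma+o(1)}$ hyperedges have $\ell(f)=\ell$. This follows from (T6) for $\ell>\ell_1$ and from (T1) for $\ell=\ell_1$.

At least $k(\ell^*-\ell(f))+r'$ of the layers in question have level greater than $\ell(f)$. In each of them, $f$ fails to be private with probability at most $1/2+o(1)$. By \eqref{eq:slack}, the probability that some hyperedge is private fewer than $2h$ times is at most
\[
 \sum_{\ell=\ell_1}^{\ell^*-1}\mb^22^{-k\ell}\,2^{-k(\ell^*-\ell)-r'}\,\mb^{\delta/4}n^{k\gamma+o(1)}
 \le q\mb\,2^{-r'}\,\mb^{3\delta/4+o(1)}\le\mb^{-\delta/4+o(1)} .
\]
Here we used $\mb2^{-k\ell^*}\le q$, $\gamma\le\delta\theta/2$ and $2^{r'}\ge q\mb^{1+\delta}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:split}}

\begin{proof}
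Correctness follows from Lemmas~\ref{lem:typical}, \ref{lem:sound} and~\ref{lem:complete}. We have $\ell^*-\ell_0=(1-\theta)\log n+O(1)$ and $r'=(\max\{\theta/2,2\theta-1\}+\delta\theta)k\log n+O(1)$. The number of layers is therefore at most
\[
 \alpha(\ell^*-\ell_0)+1+2r+r'=\big(\max\{1-\theta/2,\theta\}+\delta+o(1)\big)k\log n .
\]
Each layer has $(1+o(1))\mb/\ln2$ tests. The maximum is at least $2/3$ and $\delta\le\varepsilon/2$, so the query bound follows.

Step 1 takes time $O(\mb\log n)$ by Lemma~\ref{lem:refine}. For Step 2, we count the members of $\cC$ in each test of $\cL_2$ by listing the tests that contain each member. A $k$-set lies in $1+o(1)$ tests of such a layer in expectation. The expected cost is thus $O(r\mb)$, and the cost is $O(\mb\log n)$ w.h.p.

For Steps 3 and 4, we mark the tests of $\cL_3$ that contain a member of $E_1$ and the deep tests that contain a member of $E_2$. Both families lie in $E$, so this costs $O(\mb\log n)$ by Lemma~\ref{lem:load}. Given the counts and marks, each of the $O(\mb)$ members of $\cC$ is examined in time $O(\log n)$.
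\end{proof}

\section{THE \texttt{HYPERGRAPH-COUPLE} ALGORITHM}\label{sec:couple}

In this section we prove Theorem~\ref{thm:couple}. The outline is the spatial coupling strategy of \cite{CGHL}: learn a small seed exactly, classify the other items in stages by a weighted count of unexplained tests, and then correct the errors. Three further ingredients are needed here.
\begin{enumerate}
\item A test contains all $k$-subsets of a vertex set, so we cannot choose freely which stages it involves. We define the stages by a random coloring of the types (Section~\ref{ssec:windows}).
\item We cannot afford to score every $k$-set. We arrange that all $k$-sets in a level-$\ell_1$ cell together use only $O(\log n)$ tests (Section~\ref{ssec:poly}). One table lookup, in the manner of the Four Russians method \cite{ADKF70}, then handles a whole cell, and \texttt{REFINE} leaves only $O(\mb)$ cells.
\item The tests of overlapping $k$-sets are dependent. We control the spread of errors by leaving out a few layers at a time (Section~\ref{ssec:errors}).
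\end{enumerate}
The terms in Algorithm~\ref{alg:couple} are defined in the next two subsections.

\begin{algorithm}[ht]
\caption{\texttt{HYPERGRAPH-COUPLE}}\label{alg:couple}
\begin{algorithmic}[1]
\Statex \textbf{Queries:} Those of the subroutines in Steps 1 and 2, and the window layers. Steps 3--5 use only the window layers.
\State Run Algorithm~\ref{alg:split} on every union of $k-1$ classes and on every union of $k$ classes whose color is less than $D$. Let $F$ be the set of seeds found.
\State Run \texttt{REFINE}$(\ell_1)$. The \emph{candidates} are the non-seed $k$-sets that belong to the returned cells.
\State For $a=D,\dots,R-1$ in order, add to $F$ all candidates $x$ of color $a$ with $s^F(x)\ge\tau$.
\State Let $F'$ consist of the seeds in $F$ and the other $x\in F$ with at least $h$ tests unexplained by $F\setminus\{x\}$.
\State \textbf{Return} $F'$ together with all candidates that have at least $h$ tests unexplained by $F'$.
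\end{algorithmic}
\end{algorithm}

\subsection{Windows}\label{ssec:windows}

Take integers $w>k$, $D=\binom wk$ and $R>D$. Suppose that every set of $k$ distinct classes has a color in $\mathbb Z_R=\{0,\dots,R-1\}$. A \emph{window} is a set of $w$ classes whose $k$-subsets have the colors $a+1,\dots,a+D$ modulo $R$, for some $a$. The subset of color $a+i$ has \emph{rank} $i$ in that window.

\begin{lemma}\label{lem:windows}
Fix $w$, $R$ and $\delta\in(0,1)$. For all sufficiently large $L$ there are a coloring and a number $\nu>0$ with the following properties. At most $(2D/R)\binom Lk$ sets have color less than $D$. For every set $T$ of $k$ classes and every $1\le i\le D$, the number of windows in which $T$ has rank $i$ lies in $[\nu,(1+\delta)\nu]$.
\end{lemma}
\begin{proof}
Color uniformly and independently. By Markov's inequality, the first property holds with probability at least $1/2$. Fix $T$, its color, and $i$. The number of windows in question has mean
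\[
 \mu=\binom{L-k}{w-k}(D-1)!\,R^{1-D}=\Theta(L^{w-k}).
\]
For $j\ge1$ there are $O(L^j)$ sets $T'$ with $|T'\setminus T|=j$. Recoloring one of them changes the count by at most $L^{w-k-j}$. The squares of these bounds sum to $O(L^{2(w-k)-1})$. By the bounded differences inequality, the count is within a factor $1\pm\delta/3$ of $\mu$ with probability $1-e^{-\Omega(L)}$. Take a union bound over $T$ and $i$, and let $\nu=(1-\delta/3)\mu$.
\end{proof}

A $k$-set is \emph{transversal} if its vertices lie in distinct classes. It then inherits the color and the ranks of its type. Every other $k$-set has rank $0$. A \emph{seed} is a $k$-set that is not transversal or has color less than $D$.

\paragraph{Choice of Constants.} Let $\delta=\min\{\varepsilon/15,1/100\}$. For $1\le i\le D$, define
\[
 \lambda=\frac{k!\ln2}{w^k},\qquad u_i=\tfrac12e^{(D-i+1)\lambda}\in(\tfrac12,1),\qquad
 g_i=\ln\frac{u_i}{u_i-1/2},
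\]
and let $g=\ln(1/\delta)+\max_ig_i$. As $w\to\infty$ we have $D\lambda\to\ln2$, so $u_{\lceil yD\rceil}\to2^{-y}$ for $y\in(0,1)$. Fatou's lemma gives
\[
 \liminf_{w\to\infty}\frac1D\sum_iu_ig_i\ge\int_0^12^{-y}\ln\frac{2^{-y}}{2^{-y}-1/2}\,dy
 =\frac1{\ln2}\int_{1/2}^1\ln\frac u{u-1/2}\,du=1 .
\]
Let
\[
 d^*=\max\{\ln(1/q),\log\mb\},\qquad d=(1+10\delta)d^*,\qquad\tau=(1+6\delta)d^* .
\]
Then $d^*=\Theta(\log n)$, $d^*\le k\log n$ and $t^*=(1+o(1))d^*\mb/\ln2$. We fix the constants in this order:
\begin{enumerate}
\item $w$, so that $\frac1D\sum_iu_ig_i\ge1-\delta$ and $w^k\le(1+\delta)k!D$;
\item $R$ and then $L$, so that $3k^{k+1}(1/L+2D/R)\le\delta$ and Lemma~\ref{lem:windows} applies, and we fix its coloring;
\item $\gamma\le\delta/(5k)$, which determines $\kappa$;
\item $\eta$, so that \eqref{eq:slack} holds and $4gh\le\delta d^*$;
\item $\xi>0$, so that $4\xi e^g\le\delta$ and $(2\xi)^\eta\le2^{-5k}$;
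\item an integer $\sigma\ge2\kappa/\xi$.
\end{enumerate}

\subsection{Window Layers and Scores}\label{ssec:poly}

From now on $Q$ is the least prime with $Q^k\ge(w/L)^k\mb/\ln2$; the subroutines keep their own primes. We view the classes as distinct elements of $\F_Q$. Each level-$\ell_1$ block lies within one class. For a window $W$, let $V_W$ be the union of its classes. A \emph{layer on $W$} is generated as follows.
\begin{itemize}
\item Each $v\in V_W$ draws an independent uniform symbol from $\{1,\dots,\sigma\}$. Its \emph{label} is the pair formed by its level-$\ell_1$ block and its symbol.
\item Each possible label draws an independent uniform \emph{value} in $\F_Q$.
\item For each polynomial $\phi$ over $\F_Q$ of degree less than $k$, we test the set of $v\in V_W$ whose label has value $\phi(\text{class of }v)$.
\end{itemize}
This is the polynomial incidence structure familiar from \cite{KS64}. By interpolation, a transversal $x\subseteq V_W$ lies in exactly one of the $Q^k$ tests of layer $j$, which we denote by $S_j(x)$. Given the symbols, this test contains each label not used by $x$ independently with probability $1/Q$. The test of any fixed polynomial is fine.

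Every window receives $\lceil d/(D\nu)\rceil$ independent layers. The \emph{layers of $x$} are those on windows with $x\subseteq V_W$. By Lemma~\ref{lem:windows}, a transversal set has each rank in at least $d/D$ layers, and it has at most $(1+\delta)d+O(1)\le2d^*$ layers in total.

By (T1), $V_W$ contains $(\ln2+o(1))Q^k$ hyperedges, with $(\lambda+o(1))Q^k$ of each positive rank. Hence $(\ln(1/u_i)+o(1))Q^k$ of them have rank less than $i$.

\begin{lemma}\label{lem:wlayer}
Let $x$ have rank $i\ge1$ in a layer $j$ on $W$.
\begin{enumerate}
\item[(a)] For $F\subseteq E$, the test $S_j(x)$ contains a member of $F\setminus\{x\}$ with probability at most $1-e^{-|F|/Q^k}+\xi$. In particular, it contains a hyperedge other than $x$ with probability at most $1/2+2\xi$.
\item[(b)] The probability that $S_j(x)$ contains no hyperedge of rank less than $i$ is within $2\xi$ of $u_i$.
\end{enumerate}
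\end{lemma}
\begin{proof}
Only hyperedges inside $V_W$ matter. Let $U=[x]_{\ell_1}$. By (T4), at most $\kappa$ hyperedges $f\ne x$ lie inside $U$. Each has a vertex $v\notin x$, which shares its block with exactly one vertex of $x$. Thus $\Pr[v\in S_j(x)]\le1/\sigma+1/Q$, and these hyperedges contribute at most $\xi/2+o(1)$.

The hyperedges with $0<\beta_{\ell_1}(f\setminus U)<k$ contribute $o(1)$ by (T2). Each remaining member of $F\setminus\{x\}$ has $k$ distinct labels, none used by $x$. Given the symbols, \eqref{eq:HJ} shows that the test contains none of them with probability at least $(1-Q^{-k})^{|F|}=e^{-|F|/Q^k}-o(1)$. This proves (a), and (a) gives the lower bound in (b).

For the upper bound, condition on the symbols. The test stochastically dominates the set that includes every label independently with probability $1/Q$. Apply the upper bound in \eqref{eq:HJ} to that set and to the hyperedges of rank less than $i$. Each has at most $k$ labels, so the first sum is at least $\ln(1/u_i)-o(1)$. Two hyperedges that share a label share a block, so the second sum is $o(1)$ by (T5).
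\end{proof}

For a family $F$ of $k$-sets and a transversal $x$, define the \emph{score} $s^F(x)=\sum_jz^F_j(x)$, summed over the layers of $x$. If $x$ has rank $i$ in layer $j$, then
\[
 z_j^F(x)=\begin{cases}
 \ln\delta&\text{if $S_j(x)$ is negative,}\\
 0&\text{if $S_j(x)$ is positive and contains a member of $F$ of rank less than $i$,}\\
 g_i&\text{otherwise.}
 \end{cases}
\]
These values lie in an interval of length $g$ containing $0$. We write $s=s^E$ and $z_j=z_j^E$ for the ideal score and its terms.

\begin{lemma}\label{lem:score}
Let $P^+$ be the set of transversal non-edges $x$ with $s(x)\ge\tau-3gh$. Let $N^+$ be the set of transversal hyperedges $f$ such that $s(f)<\tau+4gh$ or some test of $f$ contains a member of $P^+$. Then w.h.p.\ $|P^+|+|N^+|=o(\mb)$.
\end{lemma}
\begin{proof}
Consider a non-edge $x$ of rank $i$ in layer $j$. Let $I$ indicate that $S_j(x)$ contains no hyperedge of smaller rank, and let $I_0$ indicate that it is negative. Then
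\[
 e^{z_j(x)}=1+(e^{g_i}-1)I-e^{g_i}I_0+\delta I_0 .
\]
Lemma~\ref{lem:wlayer} gives $\Ex I\le u_i+2\xi$ and $\Ex I_0\ge1/2-2\xi$. Since $(e^{g_i}-1)u_i=e^{g_i}/2$, we get $\Ex e^{z_j(x)}\le1+\delta+4\xi e^g\le1+2\delta$. The layers are independent, so Markov's inequality yields
\[
 \Ex|P^+|\le\binom nk(1+2\delta)^{2d^*}e^{-\tau+3gh}\le\binom nke^{-(1+\delta)d^*}\le\mb e^{-\delta d^*}.
\]
Thus w.h.p.\ $|P^+|\le\mb/\log^4n$, and the members of $P^+$ lie in $O(\mb/\log^3n)$ tests. By Lemma~\ref{lem:load} and the Cauchy--Schwarz inequality, these tests contain $O(\mb/\sqrt{\log n})$ hyperedges.

For a transversal hyperedge $f$, every test of $f$ is positive. Lemma~\ref{lem:wlayer}(b) gives
\[
 \Ex s(f)\ge\frac dD\sum_i(u_i-2\xi)g_i\ge(1-2\delta)d\ge(1+7.5\delta)d^* .
\]
The variance of $s(f)$ is $O(\log n)$, and $\tau+4gh\le(1+7\delta)d^*$. Hence $s(f)<\tau+4gh$ with probability $O(1/\log n)$. By Markov's inequality, w.h.p.\ only $o(\mb)$ hyperedges have such a score.
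\end{proof}

\subsection{Errors Do Not Spread}\label{ssec:errors}

We define two sets that will contain all errors of Step 3. Let $P$ be the set of transversal non-edges $x$ with $s(x)\ge\tau-gh$. Let $N$ now be the set of transversal hyperedges $f$ such that $s(f)<\tau+2gh$, or at least $2h$ tests of $f$ contain a member of $P$.

\begin{lemma}\label{lem:spread}
W.h.p.\ both of the following hold.
\begin{enumerate}
\item[(a)] Every transversal $k$-set $x$ has fewer than $h$ tests that contain a member of $N\setminus\{x\}$.
\item[(b)] Every transversal hyperedge is private in more than $3h$ window layers.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $x$ and a set $J$ of $h$ of its layers. Let $s_J$ be the ideal score with the layers in $J$ omitted, so that $|s_J-s|\le gh$ on all transversal sets. Let $P_J$ consist of the transversal non-edges with $s_J\ge\tau-2gh$. Let $N_J$ consist of the transversal hyperedges that have $s_J<\tau+3gh$, or whose test in some layer outside $J$ contains a member of $P_J$. Then
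\[
 P\subseteq P_J\subseteq P^+\qquad\text{and}\qquad N\subseteq N_J\subseteq N^+ .
\]
Let $B_{x,J}$ be the event that $|N_J|\le\xi Q^k$ and that $S_j(x)$ contains a member of $N_J\setminus\{x\}$ for every $j\in J$. The set $N_J$ is determined by the layers outside $J$. Conditioning on those layers and applying Lemma~\ref{lem:wlayer}(a), we obtain
\[
 \Pr[B_{x,J}]\le(2\xi)^h\le n^{-5k}.
\]
There are at most $n^k2^{2d^*}\le n^{3k}$ pairs $(x,J)$. If (a) fails, then either some $B_{x,J}$ occurs or $|N^+|>\xi Q^k$. The latter has probability $o(1)$ by Lemma~\ref{lem:score}. This proves (a).

In each of its at least $d$ layers, a transversal hyperedge fails to be private with probability at most $1/2+2\xi\le2^{-(1-\delta)}$. By \eqref{eq:slack}, (b) fails with probability at most $m2^{-(1-\delta)d}\mb^{\delta/4}$. This is $o(1)$, since $(1-\delta)d\ge(1+8\delta)\log\mb$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:couple}}

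\begin{proof}
\emph{Correctness.} Step 1 makes a constant number of calls to Algorithm~\ref{alg:split}, which we run with accuracy $1/3$ in place of $\varepsilon$. Each call is on an Erd\H{o}s--R\'enyi hypergraph with $\Theta(n)$ vertices and the same $q$ and $\theta$. So w.h.p.\ Step 1 finds exactly the seeds in $E$. Assume this, that $G$ is typical, and that the conclusions of Lemmas~\ref{lem:load}, \ref{lem:refine}(a), \ref{lem:score} and~\ref{lem:spread} hold. Every non-seed hyperedge is then a candidate.

We claim that throughout Step 3 we have $F\subseteq E\cup P$, and that $F$ contains every hyperedge outside $N$ that is a seed or has a color already processed. Consider a candidate $x$ of color $a\ge D$. In any layer of $x$, the sets of smaller rank are non-transversal or have a color in $\{a-D+1,\dots,a-1\}$. The induction hypothesis therefore applies to all of them.
\begin{itemize}
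\item Suppose $x\notin E$. We have $z_j^F(x)>z_j(x)$ only if $S_j(x)$ contains a member of $N$. By Lemma~\ref{lem:spread}(a), $s^F(x)\le s(x)+gh$. So $x$ is added only if $x\in P$.
\item Suppose $x\in E\setminus N$. We have $z_j^F(x)<z_j(x)$ only if $S_j(x)$ contains a member of $P$. Hence $s^F(x)\ge s(x)-2gh\ge\tau$, and $x$ is added.
\end{itemize}
Thus $E\setminus N\subseteq F\subseteq E\cup P$ after Step 3.

In Step 4, a test of a non-edge $x$ that is unexplained by $F\setminus\{x\}$ contains a member of $N$. By Lemma~\ref{lem:spread}(a), every non-edge is removed. A non-seed $f\in E\setminus N$ is private in more than $3h$ layers, and fewer than $2h$ of its tests contain a member of $P$, so it is kept. Hence $E\setminus N\subseteq F'\subseteq E$. Step 5 adds no non-edge by Lemma~\ref{lem:spread}(a), and it adds every missing hyperedge by Lemma~\ref{lem:spread}(b).

\emph{Number of queries.} Step 1 makes at most $L^{k-1}+(2D/R)L^k$ calls, each with at most $3k(k/L)^k\mb\ln n$ queries. This is at most $\delta\mb\ln n$ in total. Step 2 uses at most $2k\gamma\log n+O(1)$ layers, and hence at most $5k\gamma\mb\ln n\le\delta\mb\ln n$ queries. Note that $\mb\ln n\le t^*$.

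Each window has one subset of rank $1$, so there are at most $(1+\delta)\nu\binom Lk$ windows. The number of tests in their layers is at most
\[
 (1+\delta)\nu\binom Lk\left\lceil\frac d{D\nu}\right\rceil Q^k
 \le(1+\delta+o(1))\frac{w^k}{k!D}\cdot\frac{d\,\mb}{\ln2}
 \le\big((1+\delta)^2(1+10\delta)+o(1)\big)t^* .
\]
The total is at most $(1+15\delta)t^*\le(1+\varepsilon)t^*$.

\emph{The table.} Relative to a family of $k$-sets, the \emph{state} of a test consists of its answer and the least rank of a member that it contains, or $\infty$ if there is none. There are at most $2D+4$ states.

Fix a level-$\ell_1$ cell whose blocks lie in distinct classes. All $k$-sets belonging to it have the same layers. In each layer, the test of such a set is determined by its $k$ symbols. The \emph{view} of the cell is the list of the states of these tests, indexed by the layer and the $k$ symbols. It has at most $2d^*\sigma^k=O(\log n)$ entries, so a cell has $n^{O(1)}$ possible views.

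Given the design, the view of a cell determines which of its $k$-sets meet the condition of Step 3, and which meet the condition of Step 5. For every cell and every possible view, we compute both lists by exhaustive search and store them. This takes time $n^{O(1)}$ and involves neither $G$ nor the answers.

\emph{Decoding time.} Steps 1 and 2 take time $O(\mb\log n)$ by Theorem~\ref{thm:split} and Lemma~\ref{lem:refine}(a). To avoid duplicates in Step 1, we keep each hyperedge only from the first union of classes that contains it.

The candidates are never listed. In Steps 3 and 5 we assemble the view of each of the $O(\mb)$ relevant cells in time $O(\log n)$, and read its list from the table. In Step 3 this is done once per cell, when its color is reached. The lists that we read have total length at most $2m+|P|=O(\mb)$.

Whenever a set joins $F$, we update the state and a counter of every window test that contains it. These tests are found by interpolation, in time $O(1)$ per layer plus $O(1)$ per test. A transversal set lies in $O(\log n)$ tests. The non-transversal members of $F$ are hyperedges, so by Lemma~\ref{lem:load} they cause $O(\mb\log n)$ updates in total. Step 4 reads $O(\log n)$ counters per member of $F$, and the states are then rebuilt once for $F'$. The total time is $O(\mb\log n)$.
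\end{proof}

\section{OPEN PROBLEMS}

For $\theta<2/3$, we do not know whether $(1+\varepsilon)t^*$ queries and $O(\mb\log n)$ decoding time can be achieved together without preprocessing. It would also be interesting to make the decoding time polynomial in $k$, so that the arity may grow with $n$, and to handle noisy answers.

\appendix
\section{PROOFS FOR SECTION~\ref{sec:typical}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
A union of at most $2k$ level-$\ell$ blocks has at most $4kn/2^\ell$ vertices. The expected number of hyperedges inside it is therefore at most
\begin{equation}\label{eq:local}
 \mu_\ell:=C'\mb2^{-k\ell}=C'(\rho2^\ell)^{-k},
\end{equation}
where $C'$ depends only on $k$. We verify each condition.

(T1) There are constantly many types. Each count is binomial with mean $\Theta(\mb)$, so Chebyshev's inequality applies.

(T2) Call the sum $Y$. Choosing the $j$ blocks outside $U$ and using \eqref{eq:local} gives
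\[
 \Ex Y\le\sum_{j=1}^{k-1}2^{\ell j}\mu_\ell\rho^j\le\frac{kC'}{\rho2^\ell}.
\]
Now $Y/\rho$ is a sum of independent variables in $[0,1]$, so $\Ex e^{Y/\rho}\le e^{2\Ex Y/\rho}$. Hence $\Pr[Y>2\Ex Y+\sqrt\rho]\le e^{-1/\sqrt\rho}$. This allows a union bound over the polynomially many pairs $(\ell,U)$.

(T3) For $0\le j<k$, let $M_{\ell,j}$ count the hyperedges $f$ with $\beta_\ell(f)=k-j$. It is binomial with mean at most $C'\mb2^{-\ell j}$. Each such hyperedge lies in the support of at most $2^{\ell j}$ cells, so $A_\ell\le\sum_j2^{\ell j}M_{\ell,j}$. The $O(\log n)$ pairs $(\ell,j)$ fall into three cases.
\begin{itemize}
\item If $2^{\ell j}\le\mb/\log^2n$, then by Chebyshev's inequality $2^{\ell j}M_{\ell,j}\le(C'+1)\mb$ with probability $1-O(\log^{-2}n)$.
\item If $2^{\ell j}\ge\mb\log^2n$, then $M_{\ell,j}=0$ with probability $1-O(\log^{-2}n)$.
\item The other $O(\log\log n)$ pairs contribute $O(\mb\log\log n)$ in expectation, and so at most $\mb\log n$ w.h.p.
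\end{itemize}
This bounds $\sum_\ell A_\ell$. Since $(k-1)(\theta+\gamma)<k\theta$, all pairs with $\ell\le\ell_1$ fall into the first case, which bounds $A_\ell$ at those levels.

(T4) A given union contains at least $\kappa$ hyperedges with probability at most $\mu_{\ell_1}^\kappa=O(n^{-2k})$. There are $O(n^k)$ unions.

(T5) The expectation of the sum is at most $\sum_{j<2k}2^{\ell_1j}\mu_{\ell_1}^2\rho^j=O(n^{-\gamma})$. Apply Markov's inequality.

(T6) The expected count at level $\ell$ is at most $\mb\mu_\ell$. Apply Markov's inequality and a union bound over the levels.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:load}]
A fine test contains a given set $y$ of at most $2k$ vertices with probability $O(\rho^{\beta_{\ell_1}(y)})$. By (T1), (T5), and (T2) with $U=\emptyset$,
\[
 \Ex X_S^2=O\Big(\sum_{f\in E}\rho^{\beta_{\ell_1}(f)}+\sum_{f\ne f'}\rho^{\beta_{\ell_1}(f\cup f')}\Big)
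 =O(m\rho^k+m^2\rho^{2k}+1)=O(1).
\]
Markov's inequality gives the bound on $\sum_SX_S^2$. By the Cauchy--Schwarz inequality, the sum of $X_S$ over one layer has second moment $O(\mb^2)$. The layers are independent, so $\sum_SX_S$ has mean $O(\mb\log n)$ and variance $O(\mb^2\log n)$. Chebyshev's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c(\theta)=\max\{\theta/\ln^22,(1-\theta)/\ln2\}$. We use Theorem 1.1 of \cite{CGHL}, which states the following. Fix $\theta'\in(0,1)$ and $\varepsilon'>0$, and let $M$ be sufficiently large. Suppose that a uniformly random set of $\lceil M^{\theta'}\rceil$ out of $M$ items is defective. Then any non-adaptive design with at most $(1-\varepsilon')c(\theta')M^{\theta'}\ln M$ group tests, with any decoder, identifies this set with probability less than $\varepsilon'$.

Choose $\theta'\in(\theta,1)$ with $c(\theta')\theta/\theta'>(1-\varepsilon/2)c(\theta)$. Let $M=\lfloor(\mb-\mb^{2/3})^{1/\theta'}\rfloor$ and $m'=\lceil M^{\theta'}\rceil$. W.h.p.\ $G$ has at least $m'$ hyperedges and at least $M$ non-edges. In that case, form a family $\mathcal U$ from $m'$ random hyperedges and $M-m'$ random non-edges. Reveal to the decoder both $\mathcal U$ and the status of every $k$-set outside $\mathcal U$.

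Given this information, the hyperedges in $\mathcal U$ form a uniform $m'$-subset. Each query either contains a revealed hyperedge or acts as a group test on $\mathcal U$. Moreover,
\[
 c(\theta')M^{\theta'}\ln M=(1+o(1))\,c(\theta')\frac\theta{\theta'}\,k\mb\ln n\ge(1-\varepsilon/2)t^* .
\]
The cited theorem thus applies to $(1-\varepsilon)t^*$ queries for every fixed $\varepsilon'\le\varepsilon/2$. This proves the first claim.

For the second claim, fix the random choices of the algorithm. A decoder that reads at most $t$ answers has at most $2^t$ possible outputs. W.h.p.\ $m\ge(1-\varepsilon/2)\mb$, and each hypergraph with that many hyperedges has probability at most $q^{(1-\varepsilon/2)\mb}$. The success probability is therefore at most $o(1)+2^tq^{(1-\varepsilon/2)\mb}$, which is $o(1)$ for $t\le(1-\varepsilon)\mb\log(1/q)$.
\end{proof}

\end{document}
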